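# STRAIGHTENING NONSMOOTH EQUALITY CONSTRAINTS IN VECTOR OPTIMISATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that locally Lipschitz equality constraints with linearly independent Clarke subdifferentials become linear after a local bi-Lipschitz change of variables, provided that all but two of them are tame. Differences of convex functions and semialgebraic functions are tame. The remaining two constraints are arbitrary, and two cannot be replaced by three. The main tool is a selection theorem: if all convex combinations of finitely many maps are Lipschitz submersions with a common constant, then every continuous selection of these maps is a Lipschitz submersion.

## 1. Introduction

Consider the vector optimisation problem (VOP) with locally Lipschitz data on $\mathbb R^n$:

$$\text{Minimise } f(x):=(f_1(x),\dots,f_m(x))\ \text{ subject to}$$
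$$g_j(x)\le 0\quad (j\in J),\tag{1.1}$$
$$h_s(x)=0\quad (s=1,2,\dots,l),\tag{1.2}$$

where $J$ is finite. Denote its feasible set by $S_1$. Sach, Lee and Kim [13, 14] introduced infine functions to play, in (1.2), the part that affine functions play in convex programming. In [14] they used them to characterise the problems whose Kuhn-Tucker points are efficient, although several of their implications require $h$ to be of class $C^1$. Apart from redundant equations, infineness at $x_0$ amounts to the constraint qualification

$$0\in\sum_{s=1}^l r_s\,\partial h_s(x_0)\ \Longrightarrow\ r=0.\tag{1.3}$$

For smooth $h$, the implicit function theorem turns (1.3) into a change of variables which makes $h$ affine. We ask when the same is true for nonsmooth $h$.

Clarke's implicit function theorem [4, 5] gives such a change of variables if all matrices of the generalised Jacobian are injective on one common subspace of dimension $l$. Full rank does not provide this subspace (Izmailov [9], Bartl and Fabian [3]). Under full rank alone it is known that $h$ is open [12], that (1.2) has continuous selections of solutions [1, 2], and that $h$ can be approximated by smooth submersions [10]. These results do not give coordinates on the solution set. Yomdin [18] used such coordinates, for differences of squared distance functions, in his structure theorem for the medial axis. Denkowski [6] pointed out that this step lacked a proof. His own argument rests on the claim that the common subspace always exists [6, Theorem 2.5], which is not correct (see [3, 9] and Example 4.1).

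The aim of this paper is to construct the coordinates without a common subspace. We call a function tame if, for every $\varepsilon>0$, it is locally an $\varepsilon$-Lipschitz perturbation of an affine function on each of finitely many closed sets. This class contains the convex, lower-$C^1$ and semialgebraic Lipschitz functions and is closed under composition. Theorem 4.1 shows that, under (1.3), $h$ is linear in bi-Lipschitz coordinates as soon as all but two of its components are tame. Nothing beyond the Lipschitz property is required of the other two components. The theorem also allows parameters, on which the dependence need only be Lipschitz. Example 4.2 shows that the number two is best possible.

The two arbitrary components matter for (VOP), because one of them can absorb all the inequalities (1.1). Under the Mangasarian-Fromovitz qualification, $S_1$ is therefore a Lipschitz manifold with boundary whenever all but one of the equality constraints are tame (Corollary 4.2). We also obtain a global theorem with uniform constants for differences of convex functions, and a proof of Yomdin's structure theorem.

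These results follow from Theorem 3.1, which involves neither derivatives nor tameness. Continuous selections of smooth maps are classical objects [15]. In Theorem 3.1 the selected maps may be nonsmooth at a dense set of points. The proof uses Whitney coverings [17], and it borrows from Siebenmann [16] the idea of passing from one map to another by finitely many compactly supported deformations.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for the open ball. Matrices carry the operator norm. A map $\Phi$ is $\Lambda$-bi-Lipschitz if $\Lambda^{-1}|x-x'|\le|\Phi(x)-\Phi(x')|\le\Lambda|x-x'|$. By invariance of domain, such a map from an open subset of $\mathbb R^n$ into $\mathbb R^n$ has an open image.

The symbol $\partial$ denotes the Clarke subdifferential or generalised Jacobian. We use the following facts from [5, Chapter 2].

- The map $\partial h$ is upper semicontinuous and has compact convex values.
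- We have $\partial h\subset\partial h_1\times\dots\times\partial h_l$.
- The subdifferential of a finite maximum lies in the convex hull of the subdifferentials of the active functions.
- If $F$ is Lipschitz on an open convex set and $DF$ belongs almost everywhere to a compact convex set $\mathcal N$, then for any $z,z'$

$$F(z)-F(z')=M(z-z')\quad\text{for some } M\in\mathcal N.\tag{2.1}$$

DEFINITION 2.1. Let $U\subset\mathbb R^n$ be open, $l\le n$ and $\Lambda\ge1$. A map $H:U\to\mathbb R^l$ is *$\Lambda$-straight* on an open set $V\subset U$ if there is $t:V\to\mathbb R^{n-l}$ such that $(H,t)$ is $\Lambda$-bi-Lipschitz on $V$. It is a *$\Lambda$-submersion* on $U$ if it is $\Lambda$-straight on $B(x,r/\Lambda)$ whenever $B(x,r)\subset U$.

In the coordinates $(H,t)$, the map $H$ is a linear projection.

To allow parameters we write $z=(x,u)\in\mathbb R^n\times\mathbb R^k$, where $k=0$ is permitted. We denote by $\partial_xh(z)$ the set of $x$-blocks of the matrices in $\partial h(z)$.

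DEFINITION 2.2. A map $h$, Lipschitz near $z_0$, is *tame in $x$* at $z_0$ if for every $\varepsilon>0$ there are an open neighbourhood $U$ of $z_0$, a constant $C$, finitely many relatively closed sets $Z_i$ covering $U$, and matrices $A_i$ such that

$$|h(z)-h(z')-A_i(x-x')|\le\varepsilon|x-x'|+C|u-u'|\qquad(z,z'\in Z_i).\tag{2.2}$$

When $k=0$ we simply say that $h$ is *tame*.

Recall that a lower-$C^1$ function is locally a maximum $\max_{\tau\in T}\varphi_\tau$, where $T$ is compact and $\varphi_\tau(z)$ and $\nabla\varphi_\tau(z)$ are jointly continuous.

LEMMA 2.1. *Let $\varphi$ be a real function which is Lipschitz near $z_0$.*

(a) *If $\varphi$ is convex in $x$ for each $u$, or is lower-$C^1$, then it is tame in $x$.*

(b) *If $\varphi$ is semialgebraic or, more generally, definable in an o-minimal structure on the real field, then it is tame in $x$.*

(c) *A map whose components are tame in $x$ is tame in $x$. If $h$ is tame in $x$ at $z_0$ and $G$ is tame at $h(z_0)$, then $G\circ h$ is tame in $x$ at $z_0$.*

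PROOF. Let $\kappa$ be a Lipschitz constant of $\varphi$ near $z_0$.

(a) On a small product $U$ of balls, at each point $(x,u)$ of differentiability,
$$\varphi(x',u)\ge\varphi(x,u)+\langle\nabla_x\varphi(x,u),x'-x\rangle-\varepsilon|x'-x|.$$
This is clear in the convex case. In the lower-$C^1$ case, $\nabla\varphi=\nabla\varphi_\tau$ at such a point for any active $\tau$, and we use the equicontinuity of these gradients.

Take a finite $\varepsilon$-net $\{\xi_i\}$ of the closed ball of radius $\kappa$. Let $Z_i$ be the closure in $U$ of the set of points of differentiability at which $|\nabla_x\varphi-\xi_i|\le\varepsilon$. These sets cover $U$ by Rademacher's theorem. For $z,z'\in Z_i$ we have
$$\varphi(z')-\varphi(z)-\langle\xi_i,x'-x\rangle\ge-2\varepsilon|x'-x|-\kappa|u'-u|.$$
Interchanging $z$ and $z'$ gives (2.2), with $2\varepsilon$ in place of $\varepsilon$.

(b) The function $\varphi$ is of class $C^1$ on a dense open definable subset of a ball [7]. Cover this subset by finitely many definable sets on each of which $|\nabla\varphi-\xi_i|\le\varepsilon$ for a fixed vector $\xi_i$.

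By a theorem of Kurdyka and Parusiński [11], every definable set is a finite union of sets in which any two points $z,z'$ are joined by an arc of length at most $M|z-z'|$, where $M$ depends only on the dimension of the ambient space. Integration along these arcs shows that $\varphi-\langle\xi_i,\cdot\rangle$ is $M\varepsilon$-Lipschitz on each of the resulting sets. Their closures give (2.2).

(c) For the first assertion, intersect the covers of the components. For the second, choose sets $Y_j$ and matrices $B_j$ for $G$ with tolerance $\varepsilon$. Then choose $Z_i$ and $A_i$ for $h$ with tolerance $\varepsilon/(1+\max_j\|B_j\|)$. On $Z_i\cap h^{-1}(Y_j)$ the matrix $B_jA_i$ satisfies (2.2) for $G\circ h$, with tolerance $(1+\operatorname{Lip}h)\varepsilon$. ∎

In particular, sums, differences, products, maxima and minima of tame functions are tame.

## 3. A selection theorem

In this section we show that the property of being a Lipschitz submersion passes to continuous selections. We begin with small perturbations.

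LEMMA 3.1. *Let $H$ be $\Lambda$-straight on a ball $V$, and let $E:V\to\mathbb R^l$ be $(2\Lambda)^{-1}$-Lipschitz.*

(a) *The map $H+E$ is $2\Lambda$-straight on $V$.*

(b) *If $E$ has compact support in $V$, then there is a $2\Lambda^2$-bi-Lipschitz homeomorphism $\psi$ of $V$, equal to the identity outside this support, such that $(H+E)\circ\psi=H$.*

PROOF. Let $\Phi=(H,t)$ be $\Lambda$-bi-Lipschitz. By the triangle inequality $(H+E,t)$ is $2\Lambda$-bi-Lipschitz, which proves (a).

For (b), set $P=(E\circ\Phi^{-1},0)$ on the open set $\Phi(V)$ and $P=0$ elsewhere. The map $P$ is locally, and hence globally, $\frac12$-Lipschitz on $\mathbb R^n$. By the contraction principle, $G=\mathrm{id}+P$ is a $2$-bi-Lipschitz homeomorphism of $\mathbb R^n$. It fixes every point outside $\Phi(\operatorname{supp}E)$, so it maps $\Phi(V)$ onto itself. Since $G\circ\Phi=(H+E,t)$, we may take $\psi=\Phi^{-1}\circ G^{-1}\circ\Phi$. ∎

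The next lemma removes a perturbation which need not be small. Its hypothesis is needed only at the scale of the distance to the boundary.

LEMMA 3.2. *Let $\Omega\ne\mathbb R^n$ be open and let $\rho(x)=\operatorname{dist}(x,\mathbb R^n\setminus\Omega)$. Let $H:\Omega\to\mathbb R^l$, and let $E:\mathbb R^n\to\mathbb R^l$ be $\kappa$-Lipschitz and vanish outside $\Omega$. Assume that*
$$H+\tau E\ \text{ is $\Lambda$-straight on } B(x,\rho(x)/\Lambda)\qquad(x\in\Omega,\ 0\le\tau\le1).$$
*Then there is a $\Gamma$-bi-Lipschitz homeomorphism $\Psi$ of $\mathbb R^n$, equal to the identity outside $\Omega$, such that $(H+E)\circ\Psi=H$ on $\Omega$. The constant $\Gamma$ depends only on $n$, $\Lambda$ and $\kappa$.*

PROOF. Put $r(x)=\rho(x)/(4\Lambda)$, a $\frac14$-Lipschitz function. Choose a maximal family of points $x_a\in\Omega$ such that the balls $B(x_a,r_a/10)$, where $r_a=r(x_a)$, are disjoint. By maximality the balls $B(x_a,r_a/3)$ cover $\Omega$.

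Set $V_a=B(x_a,r_a)$. If $V_a$ meets $V_b$, then $r_a/r_b\le5/3$. Comparing volumes, we see that the family $\{V_a\}$ is locally finite in $\Omega$ and that each ball meets a bounded number of the others. So the family splits into $Q=Q(n)$ classes, each consisting of disjoint balls.

Normalising the functions $\max\{0,\frac23-|x-x_a|/r_a\}$, we obtain a partition of unity $\{\varphi_a\}$ on $\Omega$ such that $\varphi_a$ has compact support in $V_a$ and $\operatorname{Lip}\varphi_a\le C(n)/r_a$. Since $|E|\le\kappa\rho$, each $\varphi_aE$ is $C_0$-Lipschitz, where $C_0=C_0(n,\Lambda,\kappa)$. Let $E_c$ be the sum of the $\varphi_aE$ over the class $c$. Then $E_c$ is $C_0$-Lipschitz on every ball in $\Omega$, and $E=E_1+\dots+E_Q$.

Fix an integer $M\ge4\Lambda QC_0$ and put
$$H_{i,c}=H+\frac iM E+\frac1M(E_1+\dots+E_c)\qquad(0\le i<M,\ 0\le c\le Q).$$
Thus $H_{0,0}=H$, $H_{i,Q}=H_{i+1,0}$ and $H_{M-1,Q}=H+E$.

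Let $V_a$ belong to the class $c$. By Lemma 3.1(a), $H_{i,c-1}$ is $2\Lambda$-straight on $V_a$. On this ball $H_{i,c}-H_{i,c-1}=\varphi_aE/M$, which is $(4\Lambda)^{-1}$-Lipschitz and has compact support. Lemma 3.1(b) gives an $8\Lambda^2$-bi-Lipschitz homeomorphism $\psi_a$ of $V_a$, equal to the identity near the boundary, with $H_{i,c}\circ\psi_a=H_{i,c-1}$.

Define $\psi$ to be $\psi_a$ on each ball of the class $c$ and the identity elsewhere. This is a bijection of $\mathbb R^n$ with $H_{i,c}\circ\psi=H_{i,c-1}$ on $\Omega$. Both $\psi$ and $\psi^{-1}$ are $8\Lambda^2$-Lipschitz. To see this, split a segment at the points where it leaves the balls containing its endpoints; these points are fixed by $\psi$.

The composition of the $MQ$ maps so obtained is the required $\Psi$, with $\Gamma=(8\Lambda^2)^{MQ}$. ∎

A continuous map $h$ on $U$ is a *continuous selection* of $H_1,\dots,H_N$ if $h(x)\in\{H_1(x),\dots,H_N(x)\}$ for every $x\in U$.

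THEOREM 3.1. *Let $U\subset\mathbb R^n$ be open and let $H_1,\dots,H_N:U\to\mathbb R^l$. Assume that every convex combination of these maps, with constant coefficients, is a $\Lambda$-submersion on $U$. Then every continuous selection $h$ of $H_1,\dots,H_N$ is a $\Lambda'$-submersion on $U$, where $\Lambda'$ depends only on $n$, $N$ and $\Lambda$.*

PROOF. The sets $Z_i=\{x\in U:h(x)=H_i(x)\}$ are relatively closed and cover $U$. Each $H_i$ is $\Lambda$-Lipschitz on every ball in $U$, and so is $h$. Indeed, any segment can be cut into at most $N$ parts, each having both endpoints in one $Z_i$: from the current point, pass to the last point of a set $Z_i$ which accumulates at it from the right.

Let $\mathcal F$ be the convex hull of $h,H_1,\dots,H_N$. We prove the following statement by induction on $j$.

(P$_j$) *There is $\Lambda_j=\Lambda_j(n,\Lambda)$ such that, if $B(x,r)\subset U$ is covered by $j$ of the sets $Z_i$, then every $F\in\mathcal F$ is $\Lambda_j$-straight on $B(x,r/\Lambda_j)$.*

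The theorem follows from (P$_N$). If $j=1$, then $F$ agrees on the ball with a convex combination of the $H_i$, so we can take $\Lambda_1=\Lambda$.

Assume (P$_{j-1}$) and write $\lambda=\Lambda_{j-1}$. Let $B=B(x,r)\subset U$ be covered by $j$ of the sets, and let $Z=Z_i$ be one of them. Write $F=\theta h+(1-\theta)G$, where $0\le\theta\le1$ and $G$ is a convex combination of $H_1,\dots,H_N$. Put
$$F^*=\theta H_i+(1-\theta)G,\qquad D=F^*-F.$$
Then $F^*$ is a $\Lambda$-submersion. The map $D$ is $2\Lambda$-Lipschitz on $B$ and vanishes on $Z$.

*Step 1: a deformation near a point of $Z$.* Suppose that $z\in Z\cap B(x,r/2)$. Set $\delta=(8\Lambda\lambda)^{-1}$ and $\gamma=e^{-1/\delta}/4$, and define
$$\chi(y)=\min\Big\{1,\ \max\Big\{0,\ \delta\log\frac{r}{4|y-z|}\Big\}\Big\},\qquad\chi(z)=1.$$
Thus $\chi=1$ on $B(z,\gamma r)$ and $\chi=0$ outside $B(z,r/4)$. Since $|D(y)|\le2\Lambda|y-z|$, we have almost everywhere in $B$
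$$|\nabla\chi(y)|\,|D(y)|\le2\Lambda\delta.\tag{3.1}$$
So $E=\chi D$, extended by zero, is $4\Lambda$-Lipschitz on $\mathbb R^n$. It vanishes outside the open set $\Omega=B(z,r/2)\setminus Z$.

We check the hypothesis of Lemma 3.2 for $H=F$. Let $y\in\Omega$ and $0\le\tau\le1$, and write
$$F+\tau E=\big[F+\tau\chi(y)D\big]+\tau\big(\chi-\chi(y)\big)D.\tag{3.2}$$
The map in square brackets is a convex combination of $F$ and $F^*$, so it belongs to $\mathcal F$. The ball $B(y,\rho(y))$ lies in $B$ and misses $Z$, so it is covered by $j-1$ of the sets. By (P$_{j-1}$), this map is $\lambda$-straight on $B(y,\rho(y)/\lambda)$.

Since $\rho(y)\le|y-z|$, we have $|\chi-\chi(y)|\le\delta\log2$ on $B(y,\rho(y)/2)$. Together with (3.1), this shows that the last term of (3.2) has Lipschitz constant at most $4\Lambda\delta=(2\lambda)^{-1}$ on that ball. By Lemma 3.1(a), $F+\tau E$ is $2\lambda$-straight on $B(y,\rho(y)/(2\lambda))$.

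Lemma 3.2 now gives a $\Gamma$-bi-Lipschitz homeomorphism $\Psi$, where $\Gamma=\Gamma(n,\Lambda,\lambda)$, such that $(F+E)\circ\Psi=F$ on $\Omega$. This identity also holds on $Z\cap B(z,r/2)$, where $\Psi$ is the identity and $E=0$. In particular $\Psi(z)=z$.

Put $\gamma'=\min\{\gamma,(2\Lambda)^{-1}\}$ and $\beta=\gamma'/\Gamma$. On $B(z,\gamma'r)$ we have $F+E=F^*$, and $F^*$ is $\Lambda$-straight there. Also, $\Psi$ maps $B(z,\beta r)$ into $B(z,\gamma'r)$. Hence
$$F=F^*\circ\Psi\ \text{ is $\Lambda\Gamma$-straight on } B(z,\beta r).\tag{3.3}$$
The number $\beta$ depends only on $n$, $\Lambda$ and $\lambda$.

*Step 2: conclusion.* If $B(x,\beta r/2)$ contains a point $z$ of $Z$, then (3.3) shows that $F$ is $\Lambda\Gamma$-straight on $B(x,\beta r/2)$. Otherwise this ball is covered by $j-1$ of the sets, and $F$ is $\lambda$-straight on $B(x,\beta r/(2\lambda))$. So (P$_j$) holds with $\Lambda_j=\max\{\Lambda\Gamma,2\lambda/\beta\}$. ∎

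REMARK 3.1. No regularity is assumed of the sets $Z_i$, and they need not meet transversally. For $l=n$, Theorem 3.1 is an inverse function theorem for continuous selections, with no hypothesis on generalised Jacobians.

## 4. Equality constraints of nonsmooth problems of vector optimisation

In this section we apply Theorem 3.1 to systems of $l=p+q$ equations, where $q\le2$. We write $h=(h',h'')$, where $h'$ consists of the first $p$ components. The first lemma supplies the submersions from which $h$ will be selected.

LEMMA 4.1. *Let $q\le2$. Let $K$ be a compact convex set of $p\times n$ matrices, and let $\mathcal C=C_1\times\dots\times C_q$ be a product of compact convex sets of row vectors. Assume that every matrix in $K\times\mathcal C$ has rank $l$. Then there is $\varepsilon_0>0$ with the following property.*

*Let $H$ be $\kappa$-Lipschitz on an open convex set $U\subset\mathbb R^n\times\mathbb R^k$. Suppose that, for one fixed $A\in K$, the derivative $D_xH$ lies almost everywhere within $\varepsilon_0$ of $\{A\}\times\mathcal C$. Then the map $z\mapsto(H(z),u)$ is $\Lambda$-straight on $U$, where $\Lambda$ depends only on $K$, $\mathcal C$ and $\kappa$.*

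PROOF. Fix $A\in K$. We first find an $l$-dimensional subspace on which every matrix of $\{A\}\times\mathcal C$ is injective.

Let $q=2$. By the rank assumption, no element of $\operatorname{co}(C_1\cup C_2)$ or $\operatorname{co}(C_1\cup-C_2)$ vanishes identically on $\ker A$. By separation there are $\eta_+,\eta_-\in\ker A$ such that, for all $c_1\in C_1$ and $c_2\in C_2$,
$$c_1\eta_+>0,\qquad c_2\eta_+>0,\qquad c_1\eta_->0,\qquad c_2\eta_-<0.$$
Hence $(c_1\eta_+)(c_2\eta_-)-(c_1\eta_-)(c_2\eta_+)<0$. So the span of $\eta_+$, $\eta_-$ and $(\ker A)^\perp$ is the required subspace. If $q=1$ one separating vector suffices, and if $q=0$ none is needed.

Let $T_A$ be an $(n-l)\times n$ matrix whose kernel is this subspace. For some $\varepsilon_A>0$, every matrix within $2\varepsilon_A$ of $\{A\}\times\mathcal C$ becomes invertible when the rows of $T_A$ are added, and these inverses are bounded. Cover $K$ by finitely many of the balls of centre $A$ and radius $\varepsilon_A$, and let $\varepsilon_0$ be the least of their radii.

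For $H$ as in the statement, one of these finitely many matrices $T$ serves for the whole closed $\varepsilon_0$-neighbourhood of $\{A\}\times\mathcal C$, which is convex. Apply (2.1) to $z\mapsto(H(z),Tx,u)$. The matrices which occur are block triangular, and they and their inverses are bounded in terms of $K$, $\mathcal C$ and $\kappa$. ∎

THEOREM 4.1. *Let $h=(h',h''):\mathbb R^n\times\mathbb R^k\to\mathbb R^p\times\mathbb R^q$ be Lipschitz near $z_0$. Assume that $q\le2$, that $h'$ is tame in $x$ at $z_0$, and that*
$$\text{every matrix in }\ \partial_xh'(z_0)\times\prod_{s=p+1}^{l}\partial_xh_s(z_0)\ \text{ has rank } l.\tag{4.1}$$
*Then there are a neighbourhood $V$ of $z_0$ and a map $t:V\to\mathbb R^{n-l}$ such that*
$$\Phi(z)=(h(z),t(z),u)$$
*is a bi-Lipschitz homeomorphism of $V$ onto an open set.*

*In particular, the solutions of $h(x,u)=y$ near $z_0$ are parametrised bi-Lipschitzly by $t$, with Lipschitz dependence on $(y,u)$.*

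PROOF. Apply Lemma 4.1 to $K=\partial_xh'(z_0)$ and $\mathcal C=\prod_{s>p}\partial_xh_s(z_0)$. Fix $\varepsilon>0$ with $(3+\sqrt p)\varepsilon\le\varepsilon_0$.

Choose a ball $U$ about $z_0$, sets $Z_1,\dots,Z_N$ and matrices $A_i$ satisfying (2.2) for $h'$. By upper semicontinuity we may assume that, almost everywhere in $U$, $D_xh'$ is within $\varepsilon$ of $K$ and $D_xh''$ is within $\varepsilon$ of $\mathcal C$.

The sets $Z_i$ with empty interior can be discarded, because their union is nowhere dense and the union of the others is relatively closed. At an interior point of $Z_i$ where $h'$ is differentiable, (2.2) gives $\|D_xh'-A_i\|\le\varepsilon$. Therefore $\operatorname{dist}(A_i,K)\le2\varepsilon$ for each remaining $i$.

Extend each component of $h'(z)-A_ix$ from $Z_i$ to $U$ by McShane's formula, using the metric $\varepsilon|x-x'|+C|u-u'|$ (we may take $C>0$). This gives a Lipschitz map $e_i$ with $\|D_xe_i\|\le\sqrt p\,\varepsilon$. Put
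$$H_i(z)=\big(A_ix+e_i(z),\ h''(z)\big).$$
Then $h=H_i$ on $Z_i$, so $h$ is a continuous selection of the $H_i$.

Let $H=\sum_i\theta_iH_i$ be a convex combination. Its last $q$ components are again $h''$. Since $K$ is convex, $\sum_i\theta_iA_i$ is within $2\varepsilon$ of some $A\in K$. So $D_xH$ is almost everywhere within $(3+\sqrt p)\varepsilon$ of $\{A\}\times\mathcal C$. By Lemma 4.1, all the maps $z\mapsto(H(z),u)$ are $\Lambda$-straight on $U$ with one constant $\Lambda$.

Theorem 3.1, applied in $\mathbb R^{n+k}$ to the maps $z\mapsto(H_i(z),u)$, shows that $z\mapsto(h(z),u)$ is a $\Lambda'$-submersion on $U$. ∎

REMARK 4.1. For $k=0$, condition (4.1) follows from (1.3). If all components are tame we may take $q=0$, and then (4.1) only asks that the generalised Jacobian have full rank.

For differences of convex functions the change of variables is global, and its constant does not depend on the individual functions.

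THEOREM 4.2. *Let $K$ and $\mathcal C$ be as in Lemma 4.1 and let $\kappa>0$. There is $\Lambda=\Lambda(n,K,\mathcal C,\kappa)$ with the following property. Let $h:\mathbb R^n\to\mathbb R^l$ be Lipschitz, with $Dh\in K\times\mathcal C$ almost everywhere. Suppose that each of $h_1,\dots,h_p$ is a difference of two convex $\kappa$-Lipschitz functions. Then there is a $\Lambda$-bi-Lipschitz homeomorphism of $\mathbb R^n$ whose first $l$ components are $h_1,\dots,h_l$.*

PROOF. For a convex $\kappa$-Lipschitz function, the construction of Lemma 2.1(a) is valid on all of $\mathbb R^n$, and the number of sets depends only on $n$, $\kappa$ and $\varepsilon$. Intersect these covers for the $2p$ convex functions. The proof of Theorem 4.1 then applies with $U=\mathbb R^n$, and its constants depend only on $n$, $K$, $\mathcal C$ and $\kappa$.

So $h$ is $\Lambda$-straight on every ball $B(0,R)$, say with a map $t_R$ normalised by $t_R(0)=0$. By the Arzelà-Ascoli theorem, a sequence of these maps with $R\to\infty$ converges locally uniformly to a map $t$. Then $(h,t)$ is $\Lambda$-bi-Lipschitz on $\mathbb R^n$. Its image is open and closed, so it is onto. ∎

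We now return to (VOP). Following [13, 14], $h$ is *infine* at $x_0$ on a neighbourhood $S$ of $x_0$ if, for all $x\in S$ and $w_s\in\partial h_s(x_0)$, there is $\eta\in\mathbb R^n$ such that
$$h_s(x)-h_s(x_0)=\langle w_s,\eta\rangle\qquad(s=1,2,\dots,l).\tag{4.2}$$

COROLLARY 4.1. *Let $h$ be infine at $x_0$ on a neighbourhood $S$, and let all but at most two of its components be tame at $x_0$. Then there are a matrix $L$ and a bi-Lipschitz homeomorphism $\Phi$, from a neighbourhood of $x_0$ onto a neighbourhood of $0\in\mathbb R^n$, such that $h=h(x_0)+L\Phi$.*

PROOF. Choose $I$ such that the functions $h_s-h_s(x_0)$, $s\in I$, form a basis of the span of all these functions on $S$. Suppose that $\sum_{s\in I}r_sw_s=0$ with $w_s\in\partial h_s(x_0)$. By (4.2), $\sum_{s\in I}r_s(h_s-h_s(x_0))$ vanishes on $S$, and so $r=0$.

Thus $(h_s)_{s\in I}$ satisfies (1.3). By Theorem 4.1, the functions $h_s-h_s(x_0)$, $s\in I$, are among the components of a map $\Phi$ of the required kind. The remaining functions are linear combinations of these. ∎

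For $x_0\in S_1$ let $J_0=\{j\in J:g_j(x_0)=0\}$, and consider the inclusion
$$0\in\sum_{i=1}^m\lambda_i\,\partial f_i(x_0)+\sum_{j\in J_0}\mu_j\,\partial g_j(x_0)+\sum_{s=1}^lr_s\,\partial h_s(x_0),\qquad\lambda_i\ge0,\ \mu_j\ge0.\tag{4.3}$$
The Mangasarian-Fromovitz qualification requires that (4.3) with $\lambda=0$ should force $\mu=0$ and $r=0$.

COROLLARY 4.2. *Assume this qualification at $x_0\in S_1$, and let all but at most one of the $h_s$ be tame at $x_0$. The functions $f_i$ and $g_j$ are arbitrary locally Lipschitz functions.*

(1) *In suitable bi-Lipschitz coordinates $y$ centred at $x_0$, the set $S_1$ is*
$$\{y_1=\dots=y_l=0\}\ \text{ if } J_0=\emptyset,\qquad\{y_1=\dots=y_l=0,\ y_{l+1}\le0\}\ \text{ if } J_0\neq\emptyset.$$

(2) *If (4.3) has no solution with $\lambda\ne0$, then there is a bi-Lipschitz arc $\gamma:[0,a]\to S_1$ such that $\gamma(0)=x_0$ and*
$$f_i(\gamma(\tau))\le f_i(x_0)-\tau\qquad(0\le\tau\le a,\ i=1,\dots,m).$$

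PROOF. (1) If $J_0=\emptyset$, apply Theorem 4.1 to $h$. Otherwise put $w=\max_{j\in J_0}g_j$. Suppose that $\mu c+\sum_sr_sc_s=0$ with $c\in\partial w(x_0)$ and $c_s\in\partial h_s(x_0)$. After changing all signs we may assume that $\mu\ge0$. The qualification and the rule for maxima give $\mu=0$ and $r=0$.

So $(h,w)$ satisfies (1.3), and at most two of its components are not tame. By Theorem 4.1 these components can be taken as $y_1,\dots,y_{l+1}$.

(2) Let $w$ be the maximum of the functions $f_i-f_i(x_0)$ and $g_j$, $j\in J_0$. Since (4.3) now has only the zero solution, the same argument gives coordinates $\Phi=(h,w,t)$ with $\Phi(x_0)=0$. Take $\gamma(\tau)=\Phi^{-1}(0,-\tau,0)$. ∎

REMARK 4.2. These changes of variables preserve feasibility and efficiency. We do not assert that they preserve Kuhn-Tucker points defined through Clarke subdifferentials.

The next corollary is Yomdin's structure theorem [18], in the form stated in [6]. Let $X\subset\mathbb R^n$ be closed and let $a\notin X$. Suppose that the set of points of $X$ nearest to $a$ is the union of $\nu\ge2$ disjoint nonempty closed sets $X_1,\dots,X_\nu$. Choose disjoint compact neighbourhoods $W_j$ of the $X_j$ and put $\delta_j(x)=\operatorname{dist}(x,X\cap W_j)^2$. Let $\mathcal M$ be the set of points at which $\min_j\delta_j$ is attained by at least two indices.

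COROLLARY 4.3. *Assume that the points $y_1,\dots,y_\nu$ are affinely independent whenever $y_j\in\operatorname{co}X_j$. Then a neighbourhood of $a$ is bi-Lipschitz homeomorphic to the product of an open regular $(\nu-1)$-simplex and an open cube. Under this homeomorphism $\mathcal M$ corresponds to the product of the medial axis of the simplex and the cube.*

PROOF. Each $\delta_j-|\cdot|^2$ is concave, so $h=(\delta_j-\delta_\nu)_{j<\nu}$ is tame. We have $\partial\delta_j(a)=2(a-\operatorname{co}X_j)$. Hence every matrix in $\partial h(a)$ has rows $2(y_\nu-y_j)$, $j<\nu$, with $y_j\in\operatorname{co}X_j$, and has full rank.

Apply Theorem 4.1 with $q=0$. The numbers $\delta_j-\nu^{-1}\sum_i\delta_i$ determine $h$ linearly and conversely. After multiplication by a large constant and addition of $1/\nu$, they are barycentric coordinates on a regular simplex. Its medial axis is the set where the least barycentric coordinate is attained at least twice. ∎

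We conclude with two examples. The first shows that Theorem 4.1 cannot be obtained by adding linear functions to $h$ and applying Clarke's theorem. Earlier examples without a common subspace are given in [3, 9].

EXAMPLE 4.1. Identify $\mathbb R^2$ with $\mathbb C$. Let $\omega=e^{2\pi i/3}$ and define the tame map
$$h(x)=\sum_{j=1}^3\omega^j\big(x_j+i\max\{2x_j,-x_j\}\big)\qquad(x\in\mathbb R^3).$$
The matrices of $\partial h(0)$ have columns $\zeta_j=\omega^j(1+it_j)$, with $t\in[-1,2]^3$. Modulo $\pi$, the arguments of these columns lie in three arcs of length less than $2\pi/3$, shifted from one another by $\pi/3$. The three arcs have no common point, so the rank is always two.

The kernel is spanned by the vector $v(t)$ with $v_j=\operatorname{Im}(\bar\zeta_{j+1}\zeta_{j+2})$, the indices being taken modulo $3$. A computation gives
$$v_1+v_2+v_3=\tfrac{\sqrt3}{2}\,(3+t_1t_2+t_2t_3+t_3t_1),$$
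which vanishes at $t=(-1,-1,2)$. A cyclic shift of $t$ shifts $v(t)$ cyclically. So the three vectors $v(t)$ belonging to the shifts of $(-1,-1,2)$ have sum zero.

Since $[-1,2]^3$ is connected, every linear form vanishes at some $v(t)$. Thus every plane contains the kernel of a matrix in $\partial h(0)$.

The second example shows that "two" cannot be replaced by "three" in Theorem 4.1 or Corollary 4.1. Its digit construction is that of Gowers and Long [8, Proposition 1.12].

EXAMPLE 4.2. Let $a=(a_1,a_2,\dots)$ be a sequence with terms in $\{0,1,\dots,15\}$. For $j=1,\dots,4$, delete the terms whose index is congruent to $j$ modulo $4$, and let $x_j(a)\in[0,1]$ have the remaining terms as its digits in base $32$. Let $Y\subset\mathbb R^4$ be the compact set of all points $x(a)$.

Suppose that $a$ and $a'$ first differ at the index $i$, and put $v=x(a)-x(a')$. The three coordinates $v_j$ with $j\not\equiv i$ have the same sign and are comparable in size to $32^{-3i/4}$. The fourth is at most a constant multiple of this number. Hence $Y$ has Hausdorff dimension
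$$\frac{\log16}{\frac34\log32}=\frac{16}{15}.$$

Let $\sigma_1=(1,1,-1,-1)$, $\sigma_2=(1,-1,1,-1)$ and $\sigma_3=(1,-1,-1,1)$. Any three coordinates of $\sigma_s$ include both signs. So there is $c>0$ such that $\max_j\sigma_{sj}v_j\ge c\|v\|_\infty$ for all $v\in Y-Y$ and all $s$. Define
$$p_s(v)=\max_j\sigma_{sj}v_j+\frac c4\langle\sigma_s,v\rangle,\qquad h_s(x)=\min_{y\in Y}p_s(x-y).$$
Since $p_s\ge0$ on $Y-Y$, each $h_s$ vanishes on $Y$. Since $p_s$ is sublinear, $h_s(x+v)-h_s(x)\le p_s(v)$, and so $\partial h_s(x)\subset\partial p_s(0)$. Thus every subgradient of $h_s$ has exactly the sign pattern $\sigma_s$.

Up to a change of sign, every vector of $\{-1,1\}^3$ is a column of the matrix $(\sigma_{sj})$. Therefore (1.3) holds at every point, and $h$ is infine at every point.

Suppose that $h$ were affine in bi-Lipschitz coordinates near each point of $Y$. By (1.3) no nontrivial combination of the $h_s$ is locally constant, so these affine maps would have rank three. Then $Y$ would lie in finitely many Lipschitz curves, which contradicts $\dim Y>1$.
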